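\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}

\begin{document}

\title{Cooperative Network Security with Unknown Traffic:\\ The Asymptotic Capacity of Linear Key Pre-Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The one-time pad turns every stored secret bit into a secure message bit, provided that one knows in advance who will talk to whom. We study the cost of not knowing. Each of $n$ nodes is given secret bits before the traffic is announced, and all nodes may then join a public discussion. An eavesdropper hears the discussion and reads the memories of up to $t$ unknown nodes, which continue to follow the protocol. With rates measured in units of one node's storage, we show that a single linear key pre-distribution supports, with perfect secrecy, every traffic pattern of node rate at most $\rho\le1$ and network rate at most $R$ whenever $\sqrt{R/(n-t)}+\sqrt{\min(\rho,1/2)/2}\le1$. As $n\to\infty$ with $t/n\to\tau<1$ and with $\rho$ and $R/n$ fixed, this tradeoff is optimal among all linear pre-distributions, even with nonlinear and interactive discussion. In particular, the rate that linear pre-distribution can guarantee to all nodes at once tends to $2(1-\tau)/(1+\sqrt{1-\tau})^2$, against $(1-\tau)/2$ for uncoded keys. Moreover, any $\lfloor(n-t)/4\rfloor$ disjoint pairs can simultaneously convert their entire storage into one-time pads, and no scheme, linear or not, can guarantee this for more than $(n-t+2)/4$ pairs.
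\end{abstract}

\section{Introduction}

By Shannon's theorem~\cite{Shannon}, two parties who share $l$ secret bits can exchange $l$ message bits in perfect secrecy, and no more. In a network, the secret bits often have to be installed long before anyone knows which nodes will communicate. Zhou and El Gamal~\cite{ZE} asked how much can be sent securely in this situation, when each of $n$ nodes stores $l$ bits, all transmissions are overheard, and up to $t$ unidentified nodes are hacked.

Their results concern end-to-end encryption, in which a pair uses only the bits that its two members have in common. For $t=0$ they found a tradeoff between the largest rate of one channel and the largest total rate of the network, and they asked for its extension to hacked nodes. They also noted that other nodes can help by relaying shares of a message, but the relaying method they describe multiplies the key consumption by at least $2(t+1)$.

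This paper studies the tradeoff when all nodes may help. We ask for a guarantee that covers \emph{every} traffic pattern within given node and network budgets. This differs from the formulation in~\cite{ZE}, where each of the two maximum rates is attained by its own most favorable pattern.

A small example shows what cooperation can do. Let $n=8$ and $t=0$, and suppose that the pairs $\{1,2\}$ and $\{3,4\}$ wish to communicate. Let $f$ and $g$ be independent uniform polynomials of degree less than $4$ over a finite field, and let $\xi_1,\dots,\xi_8$ be distinct points. Node $i$ stores $f(\xi_i)$ and $g(\xi_i)$, except that for $g$ the points of nodes $1,2$ are exchanged, and so are those of nodes $3,4$. Nodes $5,\dots,8$ announce the differences of their two symbols, which reveals $f-g$ and nothing about $f$. Now nodes $1,2$ both know $f(\xi_1),f(\xi_2)$, and nodes $3,4$ both know $f(\xi_3),f(\xi_4)$. These four symbols are independent, so each pair has a key as long as a node's whole storage. The dependence on the traffic can be removed at no cost in rate. We distribute an independent $f$ and $g$ for every ordering of the eight points, and decide only afterwards which $f$ goes with which $g$.

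We develop this idea into a scheme for all $n$ and $t$. We then prove that in large networks no linear key pre-distribution does better, whatever the nodes do in the public discussion. Two consequences stand out. When $t=o(n)$, ignorance of the traffic costs a fully loaded network exactly a factor of two under linear pre-distribution. When a constant fraction of the nodes is hacked, coded keys strictly outperform every use of uncoded keys, by a factor that approaches four as this fraction approaches one.

Key agreement by public discussion was introduced in~\cite{Maurer,AC} and extended to helpers and compromised terminals in~\cite{CN}. For networks of independent pairwise keys it is related to tree packing~\cite{PIN}, and the simultaneous generation of several keys is related to multicommodity flow~\cite{LaiHo}. In these works the source is given, whereas here it must be designed for all traffic patterns at once. Coded pre-distribution goes back to Blom~\cite{Blom}, and Beimel and Chor~\cite{BC} showed that communication can save storage when only a limited number of conferences take place. A quantum counterpart of our problem is the study of pairable states by Bravyi et al.~\cite{BSSW}, which asks for one EPR pair per channel and not for a rate. The natural benchmark is to combine pairwise keys with Valiant's two-hop routing~\cite{VB} and wiretap coding~\cite{OW}. We show that this is optimal for uncoded keys at full load when $n-t$ is even.

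Our construction borrows the pairing of complementary states from ergodic interference alignment~\cite{NGJV}, and the factor of two parallels the degrees of freedom of the interference channel~\cite{CJ}. The usual converse for that channel relies on generic cross links, which cannot be assumed when the source is ours to design. Our converse instead combines the Brascamp--Lieb inequality for finite groups~\cite{Christ} with a search over the scales at which nodes can be grouped.

Section~\ref{sec:def} defines the model and Section~\ref{sec:main} states the results. Section~\ref{sec:schemes} describes the schemes. Section~\ref{sec:disc} compares them with routing and lists what remains open. The proofs are in Section~\ref{sec:proofs}.

\section{Definitions}\label{sec:def}

The nodes are $1,\dots,n$, and a \emph{channel} is an unordered pair of nodes. At most $t\le n-2$ nodes are hacked, and we write $h=n-t$. Logarithms are in base $2$.

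A \emph{key pre-distribution} is a random vector $u=(u_1,\dots,u_n)$. Node $i$ stores $u_i$, which lies in a set $U_i$ with $\log|U_i|\le l$. We write $u_S=(u_i)_{i\in S}$. The pre-distribution is \emph{linear} if the $U_i$ are finite abelian groups and $u$ is uniform on a subgroup $C$ of $U=\bigoplus_iU_i$. This includes all vector linear codes over all finite fields. It is \emph{uncoded} if each $u_i$ is a fixed subset of a pool of independent uniform bits. Uncoded pre-distributions are linear, and they include the combinational key scheme of~\cite{ZE} and every realization of the random key scheme. No symmetry is assumed.

In the communication phase, a \emph{traffic pattern} $r=\{r_{ij}\}$ of nonnegative channel rates is announced to everyone. The nodes then speak in turn, for any finite number of rounds, over an authenticated public channel. Each message takes finitely many values and is an arbitrary function of the sender's stored bits, its private randomness and the earlier messages. We denote the transcript by $F$. Finally, each terminal of a channel $e$ computes its copy of a key, and $K_e$ denotes the copy of the terminal with the smaller index. Hacked nodes follow the protocol.

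A \emph{scheme} is a sequence of pre-distributions with $l\to\infty$, for fixed $n$ and $t$. We call it linear or uncoded if its pre-distributions are; this places no restriction on the discussion. A scheme \emph{achieves} $r$ if there are discussions in which $K_e$ has length $r_el+o(l)$, the two copies of each key agree with probability tending to $1$, and
\begin{equation}\label{eq:secrecy}
H\big((K_e)_{e\cap T=\emptyset}\mid u_T,F\big)\ \ge\ l\sum_{e\cap T=\emptyset}r_e-o(l)
\qquad\text{for all }|T|\le t .
\end{equation}
Keys give secure messages through the one-time pad, and jointly secret uniform messages are themselves keys. Our converses need only~\eqref{eq:secrecy}. Our constructions have \emph{perfect secrecy}: the copies always agree, and the keys in~\eqref{eq:secrecy} are exactly jointly uniform given $(u_T,F)$.

The \emph{node rate} of $r$ is $\max_i\sum_jr_{ij}$, and its \emph{network rate} is $\sum_{i<j}r_{ij}$. A pair $(\rho,R)$ is \emph{achievable} if one scheme achieves every pattern of node rate at most $\rho$ and network rate at most $R$. The network rate of such a pattern never exceeds $n\rho/2$, so nothing is lost by assuming $R\le n\rho/2$. The \emph{node capacity} is the supremum of those $\rho$ for which $(\rho,n\rho/2)$ is achievable. We denote it by $C_{\rm lin}(n,t)$ for linear schemes and by $C_{\rm unc}(n,t)$ for uncoded schemes.

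\section{Summary of Main Results}\label{sec:main}

The first result holds for networks of every size.

\begin{Theorem}\label{thm:ach}
Given a network of $n$ nodes with at most $t\le n-2$ hacked, a pair $(\rho,R)$ of positive numbers is achievable if
\begin{equation}\label{eq:region}
\rho\le1\qquad\text{and}\qquad
\sqrt{\frac{R}{n-t}}+\sqrt{\frac{\min(\rho,1/2)}{2}}\ \le\ 1 .
\end{equation}
The scheme is linear, uses one round of public messages, and has perfect secrecy.
\end{Theorem}

Up to network rate $(n-t)/4$ there is thus no tradeoff: the only other constraint is Shannon's bound at each node. For $n=100$ and $t=1$, one scheme serves all patterns with node rate $1$ and network rate $24.75$. For comparison, the end-to-end hybrid scheme in~\cite{ZE} has maximum channel rate $0.0978$ and maximum network rate $26.53$.

Our main result is that~\eqref{eq:region} is the exact limit of linear pre-distribution in large networks.

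\begin{Theorem}\label{thm:conv}
Fix $0\le\tau<1$ and $0<\nu\le\rho/2$. Suppose that $(\rho,\nu n)$ is achievable by a linear scheme in each of a sequence of networks with $n\to\infty$ and $t/n\to\tau$. Then
\begin{equation}\label{eq:conv}
\rho\le1\qquad\text{and}\qquad
\sqrt{\frac{\nu}{1-\tau}}+\sqrt{\frac{\min(\rho,1/2)}{2}}\ \le\ 1 .
\end{equation}
\end{Theorem}

Taking $R=n\rho/2$ in the two theorems gives $C_{\rm lin}(n,t)\ge2h/(\sqrt n+\sqrt h)^2$ for all $n,t$, and
\begin{equation}\label{eq:cap}
C_{\rm lin}(n,t)\ \longrightarrow\ \frac{2(1-\tau)}{(1+\sqrt{1-\tau})^2}
\qquad\text{as } n\to\infty,\ t/n\to\tau<1 .
\end{equation}

At the corner $\rho=1$, the converse needs neither linearity nor a large network.

\begin{Theorem}\label{thm:corner}
Let $k^*$ be the largest $k\le n/2$ such that one scheme, linear or not, achieves rate $1$ simultaneously on any $k$ disjoint channels. Then
\[
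\Big\lfloor\frac{n-t}{4}\Big\rfloor\ \le\ k^*\ \le\ \Big\lfloor\frac{n-t+2}{4}\Big\rfloor .
\]
\end{Theorem}

The last result shows that~\eqref{eq:cap} cannot be reached for $\tau>0$ without coding the stored bits.

\begin{Theorem}\label{thm:unc}
If $n-t$ is even, then $C_{\rm unc}(n,t)=\dfrac{n-t}{2(n-1)}$.
\end{Theorem}

\section{Network Schemes}\label{sec:schemes}

\subsection{Key Pre-Distribution}

The parameters are positive integers $s$, $L$ and $\kappa\le ns$, and a prime power $q\ge L$. We use $ns\times\kappa$ matrices $G$ over $\F_q$, with rows $G_m$. Each node \emph{owns} $s$ of the row indices. For every \emph{layer} $k\in\{1,\dots,L\}$ and every matrix $G$, draw an independent uniform vector $x_{k,G}\in\F_q^\kappa$, and give the symbol $G_mx_{k,G}$ to the owner of row $m$. This pre-distribution is linear and does not depend on the traffic.

Once the traffic is known, the nodes choose invertible $ns\times ns$ matrices $\Gamma_1,\dots,\Gamma_L$. The \emph{group} of $G$ consists of the vectors $x_k=x_{k,\Gamma_kG}$ for $1\le k\le L$. Since each $\Gamma_k$ permutes the set of all matrices, every vector belongs to exactly one group. Hence the groups are independent and can be processed separately. In one group the owner of row $m$ holds the symbols $(\Gamma_kG)_mx_k$, so each node stores $sL$ symbols per group.

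We use only the \emph{good} groups, in which every $\kappa$ rows of $G$ are linearly independent. The other groups form a fraction at most $\binom{ns}{\kappa}/(q-1)$.

\subsection{The Exchange Protocol}\label{sec:exchange}

This protocol is for $\rho\le1$ and $R\le h/4$. Take $L=2$, $s$ even, and $\kappa=s(n+t)/2$.

For each channel $\{i,j\}$, form $\lfloor sr_{ij}\rfloor$ pairs of rows, with one row owned by $i$ and the other by $j$. All the pairs can be chosen disjoint because $\rho\le1$. Let $\Gamma_1$ be the identity, and let $\Gamma_2$ exchange the two rows of each pair. For every unpaired row $m$, its owner announces $G_mx_1-G_mx_2$. A pair $\{m,m'\}$ contributes the two key symbols $G_mx_1$ and $G_{m'}x_1$ to its channel.

\subsection{The Alignment Protocol}\label{sec:align}

If~\eqref{eq:region} holds and $R>h/4$, then $\rho<1/2$ and
\[
z=\sqrt{\frac{2R}{\rho h}}>1 .
\]
For a large integer $\beta$, take
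\[
\alpha=\lceil z\beta\rceil,\qquad L=\alpha+\beta,\qquad
s=\alpha+\lceil z^2\beta\rceil,\qquad \kappa=ts+h\alpha .
\]
Each node designates $\alpha$ of its rows as \emph{sending rows}, numbered modulo $\alpha$.

For each ordered pair $(i,j)$, create $\lfloor\beta r_{ij}/\rho\rfloor$ \emph{links} from $i$ to $j$. At most $\beta$ links leave a node and at most $\beta$ enter it. Give the links leaving a node distinct labels $c\in\{1,\dots,\beta\}$. Give the links entering a node distinct \emph{receiving rows}, chosen among its $s-\alpha\ge\beta$ other rows.

For $1\le k\le\alpha$, the matrix $\Gamma_k$ acts as follows: for every link, with origin $i$ and label $c$, it adds sending row $k+c$ of node $i$ to the receiving row of the link. It is invertible because the sending rows are unchanged. For the remaining $\beta$ layers, $\Gamma_k$ is the identity.

Let $X$ be the $\kappa\times L$ matrix with columns $x_1,\dots,x_L$, and let $P$ be a parity-check matrix of an $[L,\beta]$ Reed--Solomon code. If $m$ is not a receiving row, its owner holds $G_mX$ and announces the syndrome $G_mXP^{\mathsf T}$. A link with origin $i$ and label $c$ contributes $\alpha$ key symbols. They are the entries of $GX$ in column $k$ and sending row $k+c$ of node $i$, for $1\le k\le\alpha$.

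\section{Discussions}\label{sec:disc}

\subsection{Coding Versus Routing}

Table~\ref{tab} compares the limits of the two node capacities. Their ratio is $4/(1+\sqrt{1-\tau})^2$.

\begin{table}[ht]
\centering
\caption{Node capacity of a large network with a fraction $\tau$ of hacked nodes.}\label{tab}
\begin{tabular}{|c|c|c|c|c|c|}
\hline
$\tau$ & $0$ & $0.25$ & $0.5$ & $0.75$ & $0.9$\\ \hline
Uncoded & $0.500$ & $0.375$ & $0.250$ & $0.125$ & $0.050$\\ \hline
Linear & $0.500$ & $0.431$ & $0.343$ & $0.222$ & $0.115$\\ \hline
\end{tabular}
\end{table}

For $\tau=0$, two-hop routing over pairwise keys is asymptotically optimal among linear schemes at full load. For $\tau>0$, the square root in~\eqref{eq:cap} reflects an imbalance. Keys must be delivered on all channels, since nobody knows which nodes are hacked, but only the keys of unhacked channels must stay secret. The alignment protocol exploits this by taking $\alpha>\beta$. The same imbalance appears in the converse as the factor $1+\lambda$ in Lemma~\ref{lem:A}.

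\subsection{Further Questions}

\begin{enumerate}
\item We have not proved Theorem~\ref{thm:conv} for nonlinear pre-distributions, except at $\rho=1$ through Theorem~\ref{thm:corner}. Does it hold for them?
\item The schemes use $q^{ns\kappa}$ groups, so they establish a limit and are not practical as they stand. Can~\eqref{eq:region} be approached with $l$ polynomial in $n$?
\item What is the tradeoff if hacked nodes may stay silent or send false messages?
\end{enumerate}

\section{Proofs of Main Results}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:ach}}

Since the groups are independent, it suffices to check agreement and secrecy in one good group. Fix a hacked set $T$ with $|T|\le t$.

\emph{Exchange protocol.} At most $2sR\le sh/2$ rows are paired, so at least $ns-sh/2=\kappa$ are unpaired. The announcements are therefore equivalent to $x_1-x_2$. For a pair $\{m,m'\}$, the owner of $m$ holds $G_mx_1$ and $G_{m'}x_2$, so it can compute both key symbols. The same holds for the owner of $m'$.

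The eavesdropper's view is a function of $x_1-x_2$ and of the symbols $G_mx_1$, where $m$ ranges over the rows owned by $T$ and their partners. These rows are disjoint from those that carry the keys of unhacked channels, and the two sets together have at most $ts+sh/2=\kappa$ elements. As $x_1$ is uniform given $x_1-x_2$ and $G$ is good, secrecy is perfect. Channel $\{i,j\}$ obtains $2\lfloor sr_{ij}\rfloor$ key symbols per $2s$ stored symbols, a ratio that tends to $r_{ij}$ as $s\to\infty$.

\emph{Alignment protocol.} There are at most $2\beta R/\rho=z^2\beta h$ links. So at least $ns-z^2\beta h\ge ts+h\alpha=\kappa$ rows are not receiving rows, and the announcements are equivalent to $S=XP^{\mathsf T}$. The owner of a receiving row $m$ holds the last $\beta$ entries of $G_mX$ and knows its syndrome $G_mS$. It therefore recovers all of $G_mX$. Subtracting this from its symbols in the first $\alpha$ layers gives the key symbols of the link. The origin of the link stores those symbols directly.

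The key symbols are distinct entries of $GX$, and each sending row contains at most $\beta$ of them, one for each label. Given $S$, the rows of $X$ are independent and uniform on cosets of the Reed--Solomon code. Since $G$ is good, the same is true of any $\kappa$ rows of $GX$, and any $\beta$ entries within such a row are jointly uniform. The rows owned by $T$ and the sending rows of the other nodes number at most $ts+h\alpha=\kappa$. Hence the key symbols of all links with origin outside $T$ are jointly uniform, given $S$ and the rows of $GX$ owned by $T$. The eavesdropper's view is a function of $S$, those rows, and the key symbols of the links that enter $T$ from outside. So secrecy is perfect.

As $\beta\to\infty$, the number of key symbols of channel $\{i,j\}$ per stored symbol satisfies
\[
\frac{2\alpha\lfloor\beta r_{ij}/\rho\rfloor}{sL}\ \longrightarrow\
\frac{r_{ij}}{\rho}\cdot\frac{2z}{(z+z^2)(z+1)}
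=\frac{r_{ij}}{\big(\sqrt{\rho/2}+\sqrt{R/h}\big)^2}\ \ge\ r_{ij}.
\]

In both cases, let $q$ grow fast enough that the fraction of good groups tends to $1$, and discard any surplus key symbols. The parameters depend on $(\rho,R)$ but not on $r$. \hfill$\square$

\subsection{Preliminaries for the Converses}

We first recall standard properties of public discussion~\cite{Maurer,AC,CN}. Given $u$, fixing a transcript imposes a separate condition on the private randomness of each node $i$, and that condition involves only $u_i$. Consequently, if node $i$ sends a message $f$ after the partial transcript $F'$, then
\begin{equation}\label{eq:markov}
f-(u_i,F')-u\quad\text{is a Markov chain.}
\end{equation}
For the same reason, the two copies of the key of a channel $e\ni i$ are independent given $(u_i,F)$. Fano's inequality then gives
\begin{equation}\label{eq:fano}
H(K_e\mid u_i,F)=o(l)\qquad\text{for both terminals $i$ of $e$.}
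\end{equation}

\begin{Lemma}\label{lem:mono}
Partition the nodes into blocks $a$. Let $Y_a$ be a function of $u_a$, and let $Y=(Y_a)$. Then
\[
\sum_aH(u_a\mid Y_a,F)-H(u\mid Y,F)\ \le\ \sum_aH(u_a\mid Y_a)-H(u\mid Y).
\]
\end{Lemma}

\begin{proof}
Add to $F'$ a message $f$ sent from block $a$. The term of $a$ decreases by $H(f|Y_a,F')-H(f|u_a,F')$, and the terms of the other blocks do not increase. By~\eqref{eq:markov}, $H(u|Y,F')$ decreases by $H(f|Y,F')-H(f|u_a,F')$, which is no larger.
\end{proof}

The next lemma is the entropy form of Christ's Brascamp--Lieb inequality for finite abelian groups~\cite{Christ}. We include a proof by the doubling argument, as used for Gaussian optimality in~\cite{GN}.

\begin{Lemma}\label{lem:BL}
Let $\pi_1,\pi_2,\dots$ be finitely many homomorphisms defined on a finite abelian group $C$, and let $c_m\ge0$. Among random variables $X$ with values in $C$, the quantity $\Psi(X)=H(X)-\sum_mc_mH(\pi_mX)$ is maximized by the uniform distribution on some subgroup.
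\end{Lemma}

\begin{proof}
By compactness, choose a maximizer $X$ whose entropy is largest among all maximizers. Let $X'$ be an independent copy, and put $W=X-X'$. Then $2H(X)=H(W)+H(X|W)$ and
\[
2H(\pi_mX)=H(\pi_mW)+H(\pi_mX\mid\pi_mW)\ge H(\pi_mW)+H(\pi_mX\mid W).
\]
Hence $2\Psi(X)\le\Psi(W)+\E_w\Psi(X|W=w)\le\Psi(W)+\Psi(X)$, so $W$ is also a maximizer. It follows that $H(W)\le H(X)=H(W|X')$, so $W$ is independent of $X'$. Thus $X-x$ has the same law for all $x$ in the support of $X$. This makes $X$ uniform on a coset of the subgroup generated by the differences of such points. Translation does not change $\Psi$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:conv}}

The core of the proof is the following statement about fully loaded networks. It is proved in Section~\ref{sec:core}.

\begin{Proposition}\label{prop:core}
Consider a sequence of networks with $n\to\infty$ and $t/n\to\tau<1$. Suppose that each has a linear scheme that achieves rate $\rho$ simultaneously on any set of disjoint channels. Then $\sqrt{\rho/2}\,\big(1+1/\sqrt{1-\tau}\big)\le1$.
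\end{Proposition}

For large $n$, a single channel of rate $\rho$ is within the budgets. By~\eqref{eq:secrecy} and~\eqref{eq:fano}, $\rho l\le H(u_i)+o(l)$, so $\rho\le1$.

The second inequality in~\eqref{eq:conv} is trivial if $\nu\le(1-\tau)/4$, so assume otherwise. Put
\[
\rho'=\min\Big(\rho,\frac{2\nu}{1-\tau}\Big)\ge\min(\rho,1/2),\qquad
\sigma=\frac{2\nu}{\rho'}\in[1-\tau,1].
\]
Keep $n'=\max(\lfloor\sigma n\rfloor,n-t)$ of the nodes, and let $T_0$ be the set of the others. Then $|T_0|\le t$ and $n'/n\to\sigma$. Fix $\rho''<\rho'$. For large $n$, any set of disjoint channels of rate $\rho''$ among the kept nodes is within the budgets.

For each possible value $y$ of $u_{T_0}$, fix $c(y)\in C$ that agrees with $y$ on $T_0$. Then $u'=u-c(u_{T_0})$ is uniform on the subgroup of $C$ that vanishes on $T_0$, and is independent of $u_{T_0}$. So $u'$ is a linear pre-distribution for the kept nodes. With it they can simulate the original network: one of them samples $u_{T_0}$, announces it, and speaks for the nodes of $T_0$. An eavesdropper who hacks a set $T'$ of kept nodes then sees exactly $(u_{T_0\cup T'},F)$. The simulation is therefore secure against $t'=t-|T_0|$ hacked nodes, and $(n'-t')/n'=h/n'\to(1-\tau)/\sigma$.

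Apply Proposition~\ref{prop:core} to the kept nodes, and let $\rho''\to\rho'$. This gives
\[
1\ \ge\ \sqrt{\frac{\rho'}2}\Big(1+\sqrt{\frac{\sigma}{1-\tau}}\Big)
=\sqrt{\frac{\rho'}2}+\sqrt{\frac{\nu}{1-\tau}},
\]
which implies~\eqref{eq:conv}. \hfill$\square$

\subsection{Proof of Proposition~\ref{prop:core}}\label{sec:core}

We merge the nodes into larger and larger blocks, and track how much entropy of the source can be concentrated in small subgroups of the blocks' alphabets. This quantity is bounded, so at some scale merging the blocks in pairs hardly increases it. We then request keys between the paired blocks at exactly that scale.

Limits are taken in the order $l\to\infty$, $n\to\infty$, $J\to\infty$, where $J$ is an integer parameter. For fixed $n$ only finitely many traffic patterns occur, so all $o(l)$ terms are uniform.

\subsubsection{Blocks and hacked sets}

Let $Q=J^2$, $D=J^3$ and $n_0=Q2^D$. Divide the nodes into $n_0$ initial blocks, each of size $\lfloor n/n_0\rfloor$ or $\lceil n/n_0\rceil$, and put
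\[
\Lambda=n_0\lceil n/n_0\rceil\,l,\qquad \Lambda'=n_0\lfloor n/n_0\rfloor\,l .
\]
A partition $\Pi$ has \emph{level} $d$, where $0\le d\le D$, if each of its blocks is a union of $2^d$ initial blocks. For $d<D$, we identify a perfect matching $M$ of the blocks of $\Pi$ with the partition of level $d+1$ obtained by merging the matched blocks.

If $\tau>0$, take $J$ so large that $\mu_0=\lfloor\tau Q\rfloor-J\ge1$, and let $\mu$ be uniform on $\{\mu_0,\dots,\mu_0+J-1\}$. If $\tau=0$, let $\mu=\mu_0=0$. We write $T\sim\Pi$ when $T$ is the union of $\mu|\Pi|/Q$ blocks of $\Pi$, chosen uniformly without replacement. For $\tau>0$ we have $|T|\le(\tau-1/Q)(n+n_0)$, so in both cases $|T|\le t$ once $n$ is large. Put
\[
p=1-\frac{\E\mu}{Q}\ge1-\tau,\qquad \lambda=\frac{\mu_0}{Q-\mu_0}.
\]
Each block lies outside $T$ with probability $p$, and $1+\lambda\to1/(1-\tau)$ as $J\to\infty$. By symmetry,
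\begin{equation}\label{eq:consistent}
\text{if $M$ is a uniform perfect matching of $\Pi$ and $T\sim M$, then $T\sim\Pi$.}
\end{equation}

\subsubsection{Choice of scale}

Call a subgroup $V$ of $U$ \emph{$\Pi$-local} if $V=\bigoplus_{a\in\Pi}V_a$, where $V_a$ is a subgroup of $\bigoplus_{i\in a}U_i$. For a union $S$ of blocks, write $V_S=\bigoplus_{a\subseteq S}V_a$. Let $C_T=\{c\in C:c_T=0\}$. For $0\le\theta\le1$ define
\[
\phi_\Pi(V)=\E_{T\sim\Pi}\log|C_T\cap V|,\qquad
\delta(V)=p\log|V|,\qquad
\Phi_\theta(\Pi)=\max_{V\ \Pi\text{-local}}\big[\phi_\Pi(V)-\theta\delta(V)\big].
\]
Then $0\le\Phi_\theta(\Pi)\le\Lambda$. For $\Pi$-local $V$ we also have $\delta(V)=\E\log|V_{T^c}|\ge\phi_\Pi(V)$.

Let $\theta_j=1-j/J$ for $0\le j\le J$. For $\Pi$ of level less than $D$ and a uniform perfect matching $M$ of $\Pi$, put
\[
\eta_j=\E_M\Phi_{\theta_j}(M)-\Phi_{\theta_j}(\Pi).
\]
A $\Pi$-local subgroup is $M$-local, and $\E_M\phi_M(V)=\phi_\Pi(V)$ by~\eqref{eq:consistent}. Hence $\eta_j\ge0$.

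Start at level $0$ and merge along uniform perfect matchings $D$ times. The expected increments of $\sum_{j<J}\Phi_{\theta_j}$ add up to at most $J\Lambda$. So some partition $\Pi$, of some level $d<D$, satisfies
\begin{equation}\label{eq:plateau}
\sum_{j=0}^{J-1}\eta_j\ \le\ \frac{J\Lambda}{D}=\frac{\Lambda}{J^2}.
\end{equation}
We fix this $\Pi$ from now on.

\subsubsection{A chain of subgroups}

We claim that there are $\Pi$-local subgroups
\[
0=V_0\subseteq V_1\subseteq\dots\subseteq V_J=U
\]
such that $V_j$ attains $\Phi_{\theta_j}(\Pi)$. The argument is the usual one for Harder--Narasimhan filtrations~\cite{HN}. With respect to sums and intersections, $\delta$ is modular and $\phi_\Pi$ is supermodular, so $f_\theta=\phi_\Pi-\theta\delta$ is supermodular. If $V$ maximizes $f_\theta$ and $W$ maximizes $f_{\theta'}$ with $\theta'<\theta$, then
\[
f_{\theta'}(V+W)-f_{\theta'}(W)\ge f_{\theta'}(V)-f_{\theta'}(V\cap W)\ge f_\theta(V)-f_\theta(V\cap W)\ge0 .
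\]
So $V+W$ maximizes $f_{\theta'}$ and contains $V$. Since $0$ maximizes $f_1$ and $U$ maximizes $f_0$, the claim follows.

Write $\phi_j=\phi_\Pi(V_j)$ and $\delta_j=\delta(V_j)$. For any sequence, write $\Delta x_j=x_j-x_{j-1}$. Comparing $V_j$ with $V_{j-1}$ at $\theta_j$ gives
\begin{equation}\label{eq:slope}
\Delta\phi_j\ge\theta_j\,\Delta\delta_j .
\end{equation}
Let $Z_j=u\bmod V_j$. Its component $Z_{j,a}$ in block $a$ is a function of $u_a$. Also $Z_0=u$, $Z_J$ is constant, and $Z_{j,a}$ is a function of $Z_{j-1,a}$.

\subsubsection{The traffic and two inequalities}

Let $M$ be a uniform perfect matching of $\Pi$. For each pair $e=\{a,b\}\in M$, request rate $\rho$ on $2^d\lfloor n/n_0\rfloor$ disjoint channels between blocks $a$ and $b$. In the rest of this proof, $K_e$ denotes the collection of their keys, and we identify $e$ with the node set $a\cup b$. The transcript $F$ and the keys depend on $M$, but the variables $Z_j$ do not.

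Let $T\sim M$ and $K=(K_e)_{e\not\subseteq T}$. With entropies computed for fixed $M$ and $T$, and expectations taken over both, define
\[
w_j=\E\,H(u\mid Z_j,u_T,F),\qquad
y_j=\E\sum_{e\not\subseteq T}H(u_e\mid Z_{j,e},F),\qquad
k_j=\E\,I(K;u\mid Z_j,u_T,F).
\]
All three vanish at $j=0$. By the chain rule,
\begin{equation}\label{eq:kw}
\Delta k_j=\E\,I(K;Z_{j-1}\mid Z_j,u_T,F)\ \le\ \E\,H(Z_{j-1}\mid Z_j,u_T,F)=\Delta w_j .
\end{equation}
By~\eqref{eq:secrecy} and~\eqref{eq:fano},
\begin{equation}\label{eq:kJ}
k_J\ge p\rho\Lambda'/2-o(l).
\end{equation}

The first inequality says that every key uses up correlation among the unhacked nodes. This includes the keys of pairs inside $T$, which account for the term $\lambda k_j$.

\begin{Lemma}\label{lem:A}
For $1\le j\le J$,
\[
y_j-w_j+(1+\lambda)k_j\ \le\ \delta_j-\phi_j+\Lambda/J+o(l).
\]
\end{Lemma}

The second says that, at our chosen scale, the discussion cannot lower the entropies of the pairs without lowering the joint entropy in proportion.

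\begin{Lemma}\label{lem:B}
For $1\le j\le J$, we have $\Delta w_j\le\theta_{j-1}\Delta y_j+\eta_{j-1}$.
\end{Lemma}

We prove them in Sections~\ref{sec:A} and~\ref{sec:B}.

\subsubsection{Conclusion}

For $1\le i\le J$ we have $1/J\le\theta_{i-1}\le1$. So Lemma~\ref{lem:B} and~\eqref{eq:kw} give
\[
\Delta y_i-\Delta w_i\ \ge\ \Big(\frac1{\theta_{i-1}}-1\Big)\Delta k_i-J\eta_{i-1}.
\]
Sum this over $i\le j$ and insert it in Lemma~\ref{lem:A}. Using~\eqref{eq:plateau} and~\eqref{eq:slope}, we obtain for every $j$
\begin{equation}\label{eq:partial}
\sum_{i\le j}\Big[\Big(\frac1{\theta_{i-1}}+\lambda\Big)\Delta k_i-(1-\theta_i)\Delta\delta_i\Big]\ \le\ \frac{2\Lambda}{J}+o(l).
\end{equation}
Let $\omega_i=(1/\theta_{i-1}+\lambda)^{-1}$ for $1\le i\le J$, and $\omega_{J+1}=0$. These numbers decrease and are at most $1$. Multiplying~\eqref{eq:partial} by $\omega_j-\omega_{j+1}$ and summing over $j$ gives
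\begin{equation}\label{eq:abel}
k_J\ \le\ \sum_{i=1}^J\omega_i(1-\theta_i)\Delta\delta_i+\frac{2\Lambda}J+o(l).
\end{equation}
For $0<\theta<1$, the Cauchy--Schwarz inequality shows that
\[
\frac{1/\theta+\lambda}{1-\theta}=\frac1\theta+\frac{1+\lambda}{1-\theta}\ \ge\ \big(1+\sqrt{1+\lambda}\big)^2 .
\]
Hence $\omega_i(1-\theta_i)\le(1+\sqrt{1+\lambda})^{-2}+1/J$ for all $i$. The $\Delta\delta_i$ are nonnegative and sum to $\delta(U)\le p\Lambda$. Combining~\eqref{eq:kJ} with~\eqref{eq:abel} and letting $l\to\infty$, we find
\[
\frac\rho2\cdot\frac{\lfloor n/n_0\rfloor}{\lceil n/n_0\rceil}\ \le\
\frac1{(1+\sqrt{1+\lambda})^2}+\frac1J+\frac2{(1-\tau)J}.
\]
Now let $n\to\infty$ and then $J\to\infty$. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:A}}\label{sec:A}

Write $V=V_j$ and $Z=Z_j$, and first fix $M$ and $T$. For each block $a\in\Pi$ define a subgroup of $V_a$ by
\[
N_a=\begin{cases}
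\{c_a:\ c\in C\cap V,\ c_{T\setminus a}=0\}, & a\subseteq T,\\
V_a, & a\not\subseteq T .
\end{cases}
\]
Let $N=\bigoplus_aN_a$ and $Y_a=u_a\bmod N_a$. Every $c$ in the definition of $N_a$ belongs to $C\cap N$. So restriction to $T$ maps $C\cap N$ onto $N_T$, and its kernel is $C_T\cap V$. Since $H(u_a|Y_a)\le\log|N_a|$ and $H(u|Y)=\log|C\cap N|$, Lemma~\ref{lem:mono} gives
\begin{equation}\label{eq:A1}
\sum_aH(u_a\mid Y_a,F)-H(u\mid Y,F)\ \le\ \log|V_{T^c}|-\log|C_T\cap V| .
\end{equation}

The pairs $(Y,u_T)$ and $(Z,u_T)$ determine each other. Therefore
\[
H(u\mid Y,F)\le\sum_{e\subseteq T}H(u_e\mid Y_e,F)+H(u\mid Z,u_T,F).
\]
For $e=\{a,b\}\in M$, \eqref{eq:fano} gives $I(u_a;u_b|Y_e,F)\ge H(K_e|Y_e,F)-o(l)$, and hence
\[
H(u_a\mid Y_a,F)+H(u_b\mid Y_b,F)\ge H(u_e\mid Y_e,F)+H(K_e\mid Y_e,F)-o(l).
\]
Substitute these two bounds in~\eqref{eq:A1}, note that $Y_e=Z_e$ for $e\not\subseteq T$, and take expectations using~\eqref{eq:consistent}. The result is
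\begin{equation}\label{eq:A2}
y_j-w_j+\E\sum_{e\in M}H(K_e\mid Y_e,F)\ \le\ \delta_j-\phi_j+o(l).
\end{equation}
It remains to show that the expectation in~\eqref{eq:A2} is at least $(1+\lambda)k_j-\Lambda/J$.

Put $g(e,S)=H(K_e\mid Z,u_S,F)$. For $e\not\subseteq T$ we have $H(K_e|Y_e,F)\ge g(e,T)$, and
\begin{equation}\label{eq:A3}
\E\sum_{e\not\subseteq T}g(e,T)\ \ge\ \E\,H(K\mid Z,u_T,F)\ \ge\ k_j .
\end{equation}
This finishes the case $\tau=0$, so let $\tau>0$.

Consider $e=\{a,b\}\subseteq T$. If two elements of $C$ give the same values of $Z$ and $u_{T\setminus a}$, their difference lies in $C\cap V$ and vanishes on $T\setminus a$, so its component at $a$ lies in $N_a$. Thus $Y_a$ is a function of $(Z,u_{T\setminus e},u_b)$. It is also a function of $u_a$, so $H(Y_a|Z,u_{T\setminus e})\le I(u_a;u_b|Z,u_{T\setminus e})$. The same holds for $Y_b$. Consequently
\begin{equation}\label{eq:A4}
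H(K_e\mid Y_e,F)\ \ge\ g(e,T\setminus e)-2I(u_a;u_b\mid Z,u_{T\setminus e}).
\end{equation}

For the first term of~\eqref{eq:A4}, fix $M$ and $\mu$, and let $m=\mu|M|/Q$. A given pair $e$ lies in $T$ with probability $\mu/Q$. If it does, $T\setminus e$ is a uniform union of $m-1$ other pairs. If it does not, $T$ is a uniform union of $m$ other pairs. Since $g(e,S)$ is nonincreasing in $S$,
\[
\E\Big[\sum_{e\subseteq T}g(e,T\setminus e)\,\Big|\,M,\mu\Big]\ \ge\
\frac{\mu}{Q-\mu}\,\E\Big[\sum_{e\not\subseteq T}g(e,T)\,\Big|\,M,\mu\Big].
\]
As $\mu/(Q-\mu)\ge\lambda$, it follows from~\eqref{eq:A3} that these terms contribute at least $\lambda k_j$.

For the second term of~\eqref{eq:A4}, let $H_v$ be the average of $H(u_a|Z,u_S)$ over all blocks $a\in\Pi$ and all unions $S$ of $v$ other blocks. The sequence $H_v$ is nonnegative and nonincreasing, and $H_0\le\Lambda/|\Pi|$. Fix $\mu$ and let $v=\mu|\Pi|/Q$, an even number with $2\le v<|\Pi|$. Because $M$ is uniform and $Z$ depends on neither $M$ nor $T$,
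\[
\E\Big[\sum_{e=\{a,b\}\subseteq T}2I(u_a;u_b\mid Z,u_{T\setminus e})\,\Big|\,\mu\Big]=v\,(H_{v-2}-H_{v-1}).
\]
The $J$ equally likely values of $\mu$ give distinct values of $v$. So the average over $\mu$ is at most $|\Pi|H_0/J\le\Lambda/J$. Together with~\eqref{eq:A2} and~\eqref{eq:A3}, this proves the lemma. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:B}}\label{sec:B}

Write $\theta=\theta_{j-1}$ and $V=V_{j-1}$, and fix $M$. Every random variable $X$ with values in $C$ satisfies
\begin{equation}\label{eq:B1}
\E_{T\sim M}H(X\mid X_T)-\theta p\sum_{e\in M}H(X_e)\ \le\ \Phi_\theta(M).
\end{equation}
Indeed, $H(X|X_T)=H(X)-H(X_T)$, so by Lemma~\ref{lem:BL} we may assume that $X$ is uniform on a subgroup $B$ of $C$. Let $W$ be the direct sum of the projections of $B$ to the pairs $e\in M$. Then $W$ is $M$-local and contains $B$. The left side of~\eqref{eq:B1} equals $\E\log|C_T\cap B|-\theta\delta(W)$, which is at most $\phi_M(W)-\theta\delta(W)$.

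Now let $X$ be arbitrary, let $\xi$ be uniform on $C\cap V$ and independent of $X$, and put $X'=X+\xi$. Let $\bar X=X\bmod V=X'\bmod V$. Then $H(X'_e)\le H(\bar X_e)+\log|V_e|$, and
\begin{align*}
H(X'\mid X'_T)&=H(\bar X\mid X'_T)+H(X'\mid\bar X,X'_T)\\
&\ge H(\bar X\mid X_T,\xi)+H(X'\mid X,\xi_T)
= H(\bar X\mid X_T)+\log|C_T\cap V| .
\end{align*}
Applying~\eqref{eq:B1} to $X'$ therefore gives
\[
\E_{T\sim M}H(\bar X\mid X_T)\ \le\ \theta p\sum_{e\in M}H(\bar X_e)+\Phi_\theta(M)-\big[\phi_M(V)-\theta\delta(V)\big].
\]
Give $X$ the conditional law of $u$ for a given value of $(Z_j,F)$, so that $\bar X$ is $Z_{j-1}$. Average over these values and then over $M$. By~\eqref{eq:consistent} and the choice of $V_{j-1}$, the bracket averages to $\Phi_\theta(\Pi)$. Hence
\[
\Delta w_j\ \le\ \theta p\,\E_M\sum_{e\in M}H(Z_{j-1,e}\mid Z_j,F)+\eta_{j-1}.
\]
Finally,
\[
H(Z_{j-1,e}\mid Z_j,F)\le H(Z_{j-1,e}\mid Z_{j,e},F)=H(u_e\mid Z_{j,e},F)-H(u_e\mid Z_{j-1,e},F).
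\]
Given $M$, each pair lies outside $T$ with probability $p$. So the first term in the bound on $\Delta w_j$ is at most $\theta\Delta y_j$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:corner}}

The lower bound is Theorem~\ref{thm:ach} with $\rho=1$ and $R=h/4$.

Suppose that a scheme achieves rate $1$ on any $k\ge1$ disjoint channels. Let $A$ be a set of $2k$ nodes, let $T$ consist of $\min(t,n-2k)$ other nodes, and let $B$ be the rest. Then $|B|=\max(h-2k,0)$. Given distinct $a,b\in A$, request rate $1$ on a perfect matching of $A$ that contains $e=\{a,b\}$.

For a node $i\in A$ with channel $e'$, \eqref{eq:secrecy} and~\eqref{eq:fano} give
\[
l-o(l)\le I(K_{e'};u_i\mid F)\le H(u_i\mid F)\le H(u_i)\le l .
\]
Therefore
\begin{equation}\label{eq:C1}
I(u_i;F)=o(l),\qquad H(u_i\mid K_{e'},F)=o(l).
\end{equation}
Using~\eqref{eq:fano}, the second part of~\eqref{eq:C1} and then~\eqref{eq:secrecy}, we get
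\begin{equation}\label{eq:C2}
H(u_a\mid u_{A\setminus e},u_T)\ \ge\ H\big(K_e\mid(K_{e'})_{e'\ne e},u_T,F\big)-o(l)\ \ge\ l-o(l).
\end{equation}

Next, expand $I(u;F|u_{B\cup T})$ one message at a time. By~\eqref{eq:markov}, a message from $B\cup T$ contributes nothing, and a message $f$ from $i\in A$ contributes at most $I(u_i;f|F')$. The total is at most $\sum_{i\in A}I(u_i;F)=o(l)$. Also $H(u_a|u_b,F)=o(l)$ by~\eqref{eq:fano} and~\eqref{eq:C1}. Hence
\begin{equation}\label{eq:C3}
H(u_a\mid u_b,u_{B\cup T})\ \le\ H(u_a\mid u_b,F)+I(u;F\mid u_{B\cup T})=o(l).
\end{equation}

The resulting bounds in~\eqref{eq:C2} and~\eqref{eq:C3} involve only the pre-distribution, so they hold for all distinct $a,b\in A$ at once. Fixing $b$ and applying the chain rule,
\[
(2k-1)l-o(l)\ \le\ H(u_{A\setminus b}\mid u_T)\ \le\ H(u_b,u_B)+o(l)\ \le\ (1+|B|)l+o(l).
\]
So $2k-2\le\max(h-2k,0)$. For $k\ge2$ this gives $4k\le h+2$, and for $k=1$ the same bound holds because $h\ge2$. \hfill$\square$

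\subsection{Proof of Theorem~\ref{thm:unc}}

Give every pair of nodes $l/(n-1)$ common bits of its own. For each channel $\{i,j\}$, one terminal draws $n$ independent packets of $r_{ij}l/h$ bits. It sends packet $v$ to the other terminal through node $v$, or directly if $v\in\{i,j\}$, with a one-time pad on each hop. A pair of nodes spends at most $2\rho l/h$ of its common bits, which is feasible for $\rho\le h/(2(n-1))$. The eavesdropper sees at most $t$ packets of an unhacked channel. Multiplying the packets by an $h\times n$ matrix in which every $h$ columns are independent therefore gives a perfectly secret key of $r_{ij}l$ bits. Rounding costs $o(l)$.

For the converse, partition the nodes into sets $A,B,T$ with $|A|=|B|=h/2$, and request rate $\rho$ on a perfect matching between $A$ and $B$. By~\eqref{eq:markov}, no message increases $I(u_A;u_B|u_T,F')$. With~\eqref{eq:secrecy} and~\eqref{eq:fano}, this gives
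\[
\rho lh/2\le I(u_A;u_B\mid u_T)+o(l).
\]
For uncoded keys, the mutual information counts the bits held in both $A$ and $B$ but not in $T$. Fix a cyclic order on the holders of each bit. If a bit is counted, then some holder in $A$ is followed by a holder in $B$. For a uniformly random partition and a bit with $m$ holders, this has probability at most $m(h/2)^2/(n(n-1))$. The numbers $m$ add up to at most $nl$. Averaging over the partitions gives $\rho h/2\le(h/2)^2/(n-1)$, as required. \hfill$\square$

\end{document}
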